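\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dF}{\delta_{\mathrm{F}}}
\newcommand{\dD}{\delta_{\mathrm{D}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bep}{\bar{\varepsilon}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\allowdisplaybreaks

\title{The Exact Latency of Quickest Change Detection over a Known or Unknown Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum latency in finite horizon quickest change detection, under constraints on the probabilities of false alarm and late detection, is determined up to rounding. The longest horizon that permits a given latency is shown to be asymptotic, with ratio one, to an integral of a modified Neyman--Pearson error function. This holds for lattice and nonlattice observations, and for error probabilities ranging from constant to polynomially small in the horizon. In the nonlattice case, the minimum latency is the ceiling of an explicit expression plus $o(1)$. The cost of an unknown horizon is also found exactly. For nonlattice observations and fixed error probabilities, the best single detector serves, at every large latency $d$, a horizon shorter than the optimum by the factor $2e(1-e^{-I})d$, where $I$ is the Kullback--Leibler divergence.
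\end{abstract}

\section{Introduction}

In quickest change detection (QCD), the distribution of a data stream changes at an unknown time, and an alarm should follow soon afterwards and rarely before; see \cite{tnb} for an overview. Motivated by piecewise stationary bandits \cite{besson}, Huang and Veeravalli \cite{hv} asked for the smallest \emph{latency} $d^*$ that can be guaranteed with probability $1-\dD$ over a horizon $T$, when the probability of false alarm is at most $\dF$. For fixed $\dF+\dD<1$, their main theorem gives $d^*\geq(1/C+o(1))\log T$. Here $C=\log\E_{f_1}[f_1/f_0]$ exceeds the Kullback--Leibler divergence $I$ of the post-change density $f_1$ from the pre-change density $f_0$. They matched the order $\log T$ using a CuSum test with a time-varying threshold. They suggested that their lower bound is loose mainly because it does not use the detector's ignorance of $T$, and left its refinement open. The same bound and the same question appear in \cite{hv2}.

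The first-order constant $1/I$ can be obtained by the change of measure of Lai \cite{lai}. Saha and Ramdas \cite[Theorem 7.2]{sr} prove such a bound under a false alarm probability constraint, along with first-order upper bounds for unknown distributions. Yakir \cite{yakir} bounds the expected delay under this constraint, and Chandar, Tchamkerten and Wornell \cite{ctw} find the exponent of the longest horizon in a synchronization problem. Detection by a deadline has also been studied under a mean run length constraint, by Moustakides \cite{mous} for a deadline of one sample, and by Tajer and Heydari \cite{th} in general. The latter work is the closest in method: it solves an averaged criterion by optimal stopping with a state-dependent boundary, and proves first-order minimax optimality. Moving sums of log-likelihood ratios are analyzed in \cite{gfn,egea}. To our knowledge, none of these works determines $d^*$ beyond first order.

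We determine $d^*$ including its constant term. For fixed levels and a nonlattice log-likelihood ratio with post-change variance $V$ and third central moment $\mu_3$, we show that $d^*=\lceil D(T)+o(1)\rceil$, where
\begin{equation}\label{eq:D}
D(T)=\frac{\log T}{I}+z\sqrt{\frac{V\log T}{I^3}}+\frac{\log(\kappa(0)\bep)}{I}+\frac{z^2V}{2I^2}-\frac{\mu_3(z^2-1)}{6VI}.
\end{equation}
Here $\bep=\dD/(1-\dF)$, $z$ is the upper $\bep$-quantile of the standard normal law, and $\kappa(0)$ is defined in \eqref{eq:kappa}. Thus $d^*$ is known exactly unless $D(T)$ is within $o(1)$ of an integer. Formula \eqref{eq:D} is one case of Theorem~\ref{thm:main}, which also covers lattice observations and the polynomially small levels used in regret analysis.

We then show that not knowing the horizon adds exactly
\begin{equation}\label{eq:price}
P(T)=\frac1I\log\left(\frac{2e(1-e^{-I})}{I}\log T\right)
\end{equation}
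to $D(T)$. Ignorance of the horizon therefore accounts for only $O(\log\log T)$ of the gap in \cite{hv}.

Our tools are backward induction \cite{crs} and the local limit methods behind sharp asymptotics for fixed-sample tests \cite{strassen,br,lk}. The main step evaluates a stopping problem whose state dimension grows with the latency. The resulting constant $\kappa$ is an optimal stopping analogue of the extremal index \cite{llr}.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:test} constructs and analyzes a detector, and Section~\ref{sec:low} proves the matching lower bound. Section~\ref{sec:unk} treats the unknown horizon. An example and concluding remarks follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\section{Minimum Latency and Longest Horizon}\label{sec:form}

Under $\Pr_\nu$, the observations $X_1,X_2,\dots$ are independent, with density $f_0$ before time $\nu$ and $f_1$ from time $\nu$ on. Under $\Pr_\infty$ there is no change. A detector is a stopping time $\tau$, and may use randomization independent of the data. For $\dF,\dD>0$ with $\dF+\dD<1$, let $d^*=d^*(T,\dF,\dD)$ be the least $d\in\mathbb N$ for which some detector satisfies
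\begin{equation}\label{eq:QCD}
\Pr_\infty(\tau\leq T)\leq\dF,\qquad \Pr_\nu(\tau\geq\nu+d)\leq\dD\quad\forall\,\nu\in\{1,\dots,T-d\}.
\end{equation}
Let $T^*(d)=T^*(d,\dF,\dD)$ be the largest $T$ for which \eqref{eq:QCD} can be met. It is nondecreasing in $d$, and $d^*=\min\{d:T^*(d)\geq T\}$. The minimizing detector may depend on $T$. In Section~\ref{sec:unk}, one detector must serve every $T$.

Put $Z_i=\log(f_1(X_i)/f_0(X_i))$ and $S_n=Z_1+\dots+Z_n$. We assume that the two laws are distinct and mutually absolutely continuous, and that $\E_1|Z_1|^3<\infty$. The moment condition is weaker than the condition $C<\infty$ of \cite{hv}. Let $I$, $V$ and $\mu_3$ be the mean, variance and third central moment of $Z_1$ under $\Pr_1$. In the \emph{lattice} case, $Z_1$ lies in a translate of $\eta\mathbb Z$ for some maximal $\eta>0$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $c,c'$ for positive constants that may change between lines.

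Let $\Lambda(\theta)=\log\E_1e^{-\theta Z_1}$, which is strictly convex on $[0,1]$ and vanishes at both ends. For $\theta\in[0,1)$, let $\Q_\theta$ make the observations i.i.d.\ with density $f_1^{1-\theta}f_0^{\theta}e^{-\Lambda(\theta)}$, and put
\[
e_1(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta),\qquad e_0(\theta)=-(1-\theta)\Lambda'(\theta)-\Lambda(\theta).
\]
These are the usual error exponents: $e_1$ increases strictly from $0$, and $e_0$ decreases strictly from $I$ to $0$. We consider sequences $(d,\dF,\dD)$ such that, for some $\theta\in[0,1)$,
\begin{equation}\label{eq:regime}
\begin{gathered}
d\to\infty,\qquad\limsup(\dF+\dD)<1,\\
\frac1d\log\frac1{\dD}\to e_1(\theta),\qquad\limsup\frac1d\log\frac1{\dF}<e_0(\theta).
\end{gathered}
\end{equation}
Fixed levels correspond to $\theta=0$.

The answer involves the following recursion. For $y>0$ and a real sequence $\omega=(\omega_1,\omega_2,\dots)$, let $G_0=0$ and
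\begin{equation}\label{eq:G}
G_{k+1}(y;\omega)=\E_\infty\min\left\{1,\;ye^{Z_1-\omega_1}+G_k\left(ye^{Z_1-\omega_1};\omega_2,\omega_3,\dots\right)\right\}.
\end{equation}
The function $G_k$ takes values in $[0,1]$, is continuous in $y$, depends only on $\omega_1,\dots,\omega_k$, and increases with $k$ to a limit $G$. Let $\E_\omega$ denote expectation over i.i.d.\ $\omega_i$ having the law of $Z_1$ under $\Q_\theta$. Define
\begin{align}
h_\theta(y)&=\E_\omega\min\{y,1-G(y;\omega)\},\nonumber\\
\gamma_d(\ep)&=\sup_{b\in\mathbb R}\left\{\E_\infty h_\theta\left(e^{S_d-b}\right)-\ep e^{-b}\right\},\label{eq:gamma}\\
J_d&=\int_{\dD}^{\bep}\frac{d\ep}{\ep\,\gamma_d(\ep)},\qquad\bep=\frac{\dD}{1-\dF}.\nonumber
\end{align}
We will prove that $T^*(d)/J_d\to1$ under \eqref{eq:regime}.

Replacing $h_\theta(y)$ by $\min\{1,y\}$ in \eqref{eq:gamma} gives $\beta_d(\ep)$, the least false alarm probability of a $d$-sample test with miss probability $\ep$. In the nonlattice case we will see that $\gamma_d\sim\kappa(\theta)\beta_d$, where
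\begin{equation}\label{eq:kappa}
\begin{gathered}
\kappa(0)=e^{-\Delta(0)},\qquad\kappa(\theta)=\left(1-\theta(1-\theta)\Delta(\theta)\right)^{1/\theta}\quad(\theta>0),\\
\Delta(\theta)=\int_0^\infty\left(\min\{1,y\}-h_\theta(y)\right)y^{\theta-2}\,dy.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:G} in Appendix~\ref{app:G}, the recursion \eqref{eq:G} converges geometrically in mean, and $0<\kappa(\theta)<1$.

\section{Performance of the Look-Ahead Window Detector}\label{sec:test}

We begin with a \emph{block} of $B$ possible change-points $1,\dots,B$, observed up to time $B+d-1$. For $b\in\mathbb R$, put $Y_i=\exp(Z_i+\dots+Z_{i+d-1}-b)$. Set $U_{B+1}=0$ and, for $i=B,\dots,1$,
\begin{equation}\label{eq:bellman}
\hat G_i=\E_\infty[U_{i+1}\mid X_1,\dots,X_{i+d-1}],\qquad U_i=\min\{1,Y_i+\hat G_i\}.
\end{equation}
The \emph{block test} stops at the first time $i+d-1$ at which $Y_i+\hat G_i\geq1$. Its \emph{strict version} uses $>$ instead. The term $\hat G_i$ lets the test look ahead, since the observations about to leave the window are already known. Define
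\begin{equation}\label{eq:Gamma}
\Gamma_{d,B}(\ep)=\sup_{b\in\mathbb R}\left\{\frac1B\E_\infty U_1-\ep e^{-b}\right\}.
\end{equation}

\begin{theorem}[Block Test: False Alarm Probability]\label{thm:block}
Let $\ep\in(0,1)$. Among detectors with $\frac1B\sum_{i=1}^B\Pr_i(\tau\geq i+d)\leq\ep$, the least value of $\Pr_\infty(\tau<B+d)$ is $B\Gamma_{d,B}(\ep)>0$. It is attained, for some $b$, by a random choice between the block test and its strict version.
\end{theorem}

\begin{proof}
The event $\{\tau\geq i+d\}$ is decided at time $i+d-1$. A change of measure therefore gives
\begin{align}
&\Pr_\infty(\tau<B+d)+e^{-b}\sum_{i=1}^B\Pr_i(\tau\geq i+d)\nonumber\\
&\qquad=\E_\infty\Big[\ind\{\tau<B+d\}+\sum_{i=1}^BY_i\ind\{\tau>i+d-1\}\Big].\label{eq:lag}
\end{align}
This is the cost of a stopping problem in which stopping costs $1$ and continuing past time $i+d-1$ costs $Y_i$. By backward induction, its minimum is $\E_\infty U_1$, and both versions of the block test attain it. Hence every feasible detector has $\Pr_\infty(\tau<B+d)\geq B\Gamma_{d,B}(\ep)$.

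As a function of $b$, the statistic $Y_i+\hat G_i$ is continuous and decreases strictly from $\infty$ to $0$. The average miss probability of the block test therefore rises from $0$ to $1$. It is left-continuous, and its right limit is the average miss probability of the strict version. For some $b$, a mixture of the two thus has average miss probability exactly $\ep$. By \eqref{eq:lag}, its false alarm probability is $\E_\infty U_1-B\ep e^{-b}\leq B\Gamma_{d,B}(\ep)$. This probability is positive by absolute continuity, since $\ep<1$.
\end{proof}

A random shift turns this average guarantee into one for each change-point. A \emph{stage} with parameters $(d,\ep)$ serves the change-points $1,\dots,d^2$, as follows. Draw $\zeta$ uniformly from $\{0,\dots,d-1\}$. Run the test of Theorem~\ref{thm:block} with $B=d$ on each of the blocks
\[
\{kd-\zeta+1,\dots,(k+1)d-\zeta\},\qquad k=0,\dots,d.
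\]
Observations with nonpositive index are simulated from $f_0$, and alarms after time $d^2+d-1$ are ignored. Each $\nu\leq d^2$ has a uniformly distributed position in its block. Under $\Pr_\nu$, the stage therefore stays silent through time $\nu+d-1$ with probability at most $\ep$. Its false alarm probability is at most
\[
F_d(\ep)=d(d+1)\Gamma_{d,d}(\ep).
\]

The \emph{look-ahead window detector} is a chain of stages. Given integers $d_0\leq d_1\leq\cdots$, set $n_0=0$, $\pi_{-1}=\pi_0=1$, and
\begin{equation}\label{eq:chain}
n_{j+1}=n_j+d_j^2,\qquad\ep_j=\dD/\pi_j,\qquad\pi_{j+1}=\pi_j-\pi_{j-1}F_{d_j}(\ep_{j-1}).
\end{equation}
Stage $j$ has parameters $(d_j,\ep_{j-1})$ and reads $X_{n_j+1},X_{n_j+2},\dots$, with its own independent randomization. When it ends, at time $n_{j+1}+d_j-1$, an independent coin may raise an extra alarm. The detector stops at the first alarm of any stage or coin.

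\begin{theorem}[Look-Ahead Window Detector: Error Probabilities]\label{thm:chain}
Let $N\leq\infty$, and suppose that $\pi_j\geq1-\dF$ for all integers $j\leq N$. The coins can be chosen so that the detector formed by the stages $j<N$ satisfies $\Pr_\infty(\tau<\infty)\leq\dF$ and
\[
\Pr_\nu(\tau\geq\nu+d_j)\leq\dD\qquad\text{for }n_j<\nu\leq n_{j+1},\ j<N.
\]
\end{theorem}

\begin{proof}
Let $\mathcal E_j$ be the event that all stages and coins numbered below $j$ are silent. The event $\mathcal E_{j-1}$ is decided by time $n_j$, so it is independent of stage $j$. Suppose that $\Pr_\infty(\mathcal E_i)=\pi_i$ for $i\leq j$. Since $\mathcal E_j\subseteq\mathcal E_{j-1}$,
\[
\Pr_\infty(\mathcal E_j,\text{ stage $j$ silent})\geq\pi_j-\pi_{j-1}F_{d_j}(\ep_{j-1})=\pi_{j+1}.
\]
We can thus choose coin $j$ so that $\Pr_\infty(\mathcal E_{j+1})=\pi_{j+1}$. The false alarm bound follows by induction. A late detection of $\nu\in(n_j,n_{j+1}]$ requires both $\mathcal E_{j-1}$ and a miss by stage $j$. Its probability is at most $\pi_{j-1}\ep_{j-1}=\dD$.
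\end{proof}

The asymptotic analysis rests on Lemma~\ref{lem:key} in Appendix~\ref{app:key}. That lemma holds along arbitrary sequences. Under \eqref{eq:regime} it therefore gives, uniformly in $\ep\in[\dD/2,\bep]$,
\begin{equation}\label{eq:key}
\Gamma_{d,d}(\ep)\sim\Gamma_{d,d^2}(\ep)\sim\gamma_d(\ep)=e^{-de_0(\theta)+o(d)}.
\end{equation}
The functions $\gamma_d$ and $\Gamma_{d,B}$ are suprema of decreasing affine functions, so they are convex and nonincreasing. In particular, $J_d\geq\dF/\gamma_d(\dD)\geq e^{cd}$ for large $d$.

\begin{theorem}[Horizon Served by the Look-Ahead Window Detector]\label{thm:ach}
Under \eqref{eq:regime}, $T^*(d)\geq(1-o(1))J_d$.
\end{theorem}

\begin{proof}
Take $d_j=d$ for all $j$, and run \eqref{eq:chain} until the first index $N+1$ with $\pi_{N+1}<1-\dF$. This index is finite, because each decrement is at least $(1-\dF)F_d(\bep)>0$. Theorem~\ref{thm:chain} gives $T^*(d)\geq Nd^2$.

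By \eqref{eq:key}, uniformly in $0\leq j\leq N$, we have $\ep_{j+1}/\ep_{j-1}=1+O(e^{-cd})$, and consequently $\log(\ep_{j+1}/\ep_j)\sim d^2\gamma_d(\ep_{j-1})$. For $\ep\in[\dD,\bep]$ and $u\geq0$, convexity and \eqref{eq:key} give
\[
0\leq\gamma_d(\ep)-\gamma_d((1+u)\ep)\leq2u\gamma_d(\ep/2)\leq ue^{o(d)}\gamma_d(\ep).
\]
Thus $\gamma_d\sim\gamma_d(\ep_{j-1})$ on $[\ep_{j-1},\ep_{j+1}]$, and
\begin{equation}\label{eq:step}
\int_{\ep_j}^{\ep_{j+1}}\frac{d\ep}{\ep\,\gamma_d(\ep)}=(1+o(1))d^2
\end{equation}
uniformly in $j$. Since $\ep_0=\dD$ and $\ep_{N+1}>\bep$, summation gives $J_d\leq(1+o(1))(N+1)d^2$. The claim follows because $d^2=o(J_d)$.
\end{proof}

\section{Matching Information-Theoretic Lower Bound on the Latency}\label{sec:low}

The following bound is nonasymptotic, and its proof needs no moment condition.

\begin{theorem}[Lower Bound for the Latency]\label{thm:low}
Let $\tau$ satisfy \eqref{eq:QCD}, and put $\ep(n)=\dD/\Pr_\infty(\tau>n)\in[\dD,\bep]$ for $0\leq n\leq T$. For all $B\in\mathbb N$ and all integers $0\leq t\leq T$,
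\begin{equation}\label{eq:low}
B\left\lfloor\frac{T-t}{B+d}\right\rfloor\leq\int_{\ep(t)}^{\ep(T)}\frac{d\ep}{\ep\,\Gamma_{d,B}(\ep)}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $n'=n+B+d\leq T$. Conditionally on $\{\tau>n\}$, the time $\tau-n$ is a randomized detector for $X_{n+1},X_{n+2},\dots$, with the past serving as randomization. Its miss probability at each of its first $B$ change-points is at most $\ep(n)$. Theorem~\ref{thm:block} gives
\[
B\Gamma_{d,B}(\ep(n))\leq\Pr_\infty(\tau\leq n'\mid\tau>n)=1-\frac{\ep(n)}{\ep(n')}\leq\log\frac{\ep(n')}{\ep(n)}.
\]
Since $\Gamma_{d,B}$ is nonincreasing, the integral of $1/(\ep\Gamma_{d,B}(\ep))$ over $[\ep(n),\ep(n')]$ is at least $B$. Now sum over $n=t,\,t+B+d,\,t+2(B+d),\dots$.
\end{proof}

\begin{theorem}[Exact Asymptotics of the Longest Horizon]\label{thm:main}
Under \eqref{eq:regime},
\[
T^*(d,\dF,\dD)=(1+o(1))\int_{\dD}^{\dD/(1-\dF)}\frac{d\ep}{\ep\,\gamma_d(\ep)}.
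\]
In the nonlattice case, $\gamma_d$ may be replaced by $\kappa(\theta)\beta_d$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:low} with $t=0$ and $B=d^2$. By \eqref{eq:key} and $d^2=o(J_d)$, we obtain $T^*(d)\leq(1+o(1))J_d$. Theorem~\ref{thm:ach} gives the reverse inequality. The last assertion follows from Lemma~\ref{lem:key}.
\end{proof}

We now solve for the latency. The notation $d^*=\lceil D+o(1)\rceil$ means that, for every $a>0$, we have $\lceil D-a\rceil\leq d^*\leq\lceil D+a\rceil$ for all large $T$.

\begin{corollary}\label{cor:fixed}
In the nonlattice case with $\dF,\dD$ fixed, $d^*=\lceil D(T)+o(1)\rceil$, with $D(T)$ given by \eqref{eq:D}.
\end{corollary}

\begin{proof}
Esseen's expansion \cite[Section XVI.4, Theorem 1]{feller} states that, uniformly in $x$,
\[
\Pr_1\left(S_d\leq dI+x\sqrt{dV}\right)=\Phi(x)+\frac{\mu_3(1-x^2)\phi(x)}{6V^{3/2}\sqrt d}+o(d^{-1/2}).
\]
With $z_\ep=\Phi^{-1}(1-\ep)$, the $\ep$-quantile of $S_d$ under $\Pr_1$ is therefore $b_d(\ep)+o(1)$, where
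\[
b_d(\ep)=dI-z_\ep\sqrt{dV}+\frac{\mu_3(z_\ep^2-1)}{6V}.
\]
Lemma~\ref{lem:key} with $\theta_d=0$ gives, uniformly on $[\dD,\bep]$,
\begin{equation}\label{eq:dens}
\frac1{\gamma_d(\ep)}\sim\frac{\sqrt{dV}\,e^{b_d(\ep)}}{\kappa(0)\phi(z_\ep)}\sim\frac1{\kappa(0)}\frac{\partial}{\partial\ep}e^{b_d(\ep)}.
\end{equation}
The integral $J_d$ thus concentrates at its upper endpoint, and
\begin{equation}\label{eq:Tfixed}
T^*(d)\sim\frac{e^{b_d(\bep)}}{\kappa(0)\bep}.
\end{equation}
For real $d$, the equation $b_d(\bep)=\log(\kappa(0)\bep T)$ is quadratic in $\sqrt d$, and its solution is $D(T)+o(1)$. The result follows because $\partial b_d(\bep)/\partial d\to I>0$.
\end{proof}

\begin{corollary}\label{cor:poly}
In the nonlattice case, let $\dF=T^{-p}$ and $\dD=T^{-q}$ with $p,q>0$. Let $\theta\in(0,1)$ solve $e_1(\theta)/e_0(\theta)=q/(1+p)$, and put $D_0=q\log T/e_1(\theta)$. Then $d^*=\lceil D_1+o(1)\rceil$, where
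\[
D_1=D_0-\frac1{|\Lambda(\theta)|}\log\left(\frac{\theta^{1-\theta}(1-\theta)^\theta}{\kappa(\theta)^\theta}\sqrt{2\pi\Lambda''(\theta)D_0}\right).
\]
\end{corollary}

\begin{proof}
We omit the argument $\theta$. Let $d=D_1+O(1)$, so that \eqref{eq:regime} holds and $\log(1/\dD)=de_1+O(\log d)$. For $b=-d\Lambda'+o(\sqrt d)$, a change of measure to $\Q_\theta$ and Lemma~\ref{lem:llt} give the Bahadur--Rao estimate
\[
\Pr_1(S_d<b)\sim\Pr_1(S_d\leq b)\sim\frac{e^{d\Lambda+\theta b}}{\theta\sqrt{2\pi d\Lambda''}}.
\]
For $\ep\sim\dD$, the $\ep$-quantile of $S_d$ is thus $b_*=-d\Lambda'+O(\log d)$. Take $\theta_d=\theta$ in Lemma~\ref{lem:key}. In the notation of that lemma, $\ep\sim\ell e^{b_*}/\theta$ and $\gamma_d(\ep)\sim\kappa\ell/(1-\theta)$. Eliminating $b_*$,
\[
\gamma_d(\ep)^\theta\,\ep^{1-\theta}\sim\frac{\kappa^\theta e^{d\Lambda}}{\theta^{1-\theta}(1-\theta)^\theta\sqrt{2\pi d\Lambda''}}.
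\]
Since $\dF\to0$, Theorem~\ref{thm:main} gives $T^*(d)\sim\dF/\gamma_d(\dD)$. The identity $|\Lambda|=\theta e_0+(1-\theta)e_1$ gives $|\Lambda|D_0=(\theta(1+p)+(1-\theta)q)\log T$. Hence $\theta\log(T^*(d)/T)=|\Lambda|(d-D_1)+o(1)$, which proves the claim.
\end{proof}

\section{The Exact Cost of an Unknown Horizon}\label{sec:unk}

In this section the levels are fixed and $Z_1$ is nonlattice. A detector is \emph{oblivious} if it meets the false alarm constraint for every $T$, that is, if $\Pr_\infty(\tau<\infty)\leq\dF$. Let $T_\tau(d)$ be the supremum of the horizons $T$ for which it satisfies \eqref{eq:QCD}. Its latency at horizon $T$ is $d_\tau(T)=\min\{d:T_\tau(d)\geq T\}$.

\begin{theorem}[Optimal Oblivious Detector]\label{thm:unk}
Over all oblivious detectors,
\begin{equation}\label{eq:unk}
\max_\tau\;\liminf_{d\to\infty}\frac{d\,T_\tau(d)}{T^*(d)}=\frac1{2e(1-e^{-I})}.
\end{equation}
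Consequently, with $D$ and $P$ as in \eqref{eq:D} and \eqref{eq:price}, some oblivious detector satisfies
\[
d_\tau(T)\leq\lceil D(T)+P(T)+o(1)\rceil.
\]
For every $a>0$, every oblivious detector has $d_\tau(T)>\lceil D(T)+P(T)-a\rceil$ for infinitely many $T$.
\end{theorem}

\begin{proof}
Put $\xi_d=\phi(z)/\sqrt{dV}$, and define $K_d$ by
\begin{equation}\label{eq:K}
\frac1{\ep\,\gamma_d(\ep)}=\frac{T^*(d)}{\xi_d}K_d\left(\frac{\bep-\ep}{\xi_d}\right),\qquad\dD\leq\ep\leq\bep.
\end{equation}
By \eqref{eq:dens} and \eqref{eq:Tfixed}, $K_d(u)\to e^{-u}$ locally uniformly, and $K_d(u)\leq c'e^{-cu}$ on its whole domain. In particular, $\sup_uuK_d(u)\to1/e$. Also, $T^*(d-1)/T^*(d)\to e^{-I}$.

We first prove the upper bound in \eqref{eq:unk}. Suppose that $T_\tau(d)\geq t_d:=\lfloor\rho T^*(d)/d\rfloor$ for some $\rho>0$ and all large $d$. With $\ep(\cdot)$ as in Theorem~\ref{thm:low}, let $R_d=\bep-\ep(t_d)\geq0$. Apply \eqref{eq:low} with $T=t_d$, $t=t_{d-1}$ and $B=d^2$. By \eqref{eq:key} and \eqref{eq:K},
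\begin{equation}\label{eq:budget}
\frac{\rho(1-e^{-I})-o(1)}{d}\leq\int_{R_d}^{R_{d-1}}K_d\left(\frac x{\xi_d}\right)\frac{dx}{\xi_d}.
\end{equation}
Since $K_d\leq c'$, this gives $R_{d-1}-R_d\geq cd^{-3/2}$. Summing over the indices above $d$ yields $R_d\geq cd^{-1/2}$. On the other hand, using $K_d(u)\leq(1+o(1))/(eu)$ in \eqref{eq:budget} gives
\[
\log\frac{R_{d-1}}{R_d}\geq\frac{e\rho(1-e^{-I})-o(1)}{d},
\]
so that $R_d\leq d^{-e\rho(1-e^{-I})+o(1)}$. The two bounds on $R_d$ force $e\rho(1-e^{-I})\leq1/2$.

Next we construct a detector that attains the bound. Fix a large $d_0$, and run \eqref{eq:chain} with
\[
d_j=\min\{d\geq d_0:\ep_j<\bep-\xi_d\}.
\]
By \eqref{eq:key}, $\ep_{j+1}-\ep_j\leq e^{-cd_j}$. This is less than $\xi_{d_j}-\xi_{d_j+1}$, which has order $d_j^{-3/2}$. By induction, $\ep_j<\bep$ and $d_{j+1}\in\{d_j,d_j+1\}$ for every $j$. Theorem~\ref{thm:chain} with $N=\infty$ thus gives an oblivious detector. While $d_j$ stays constant, the increments of $\ep_j$ are bounded below, so $d_j\to\infty$.

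For large $d$, the intervals $[\ep_j,\ep_{j+1}]$ with $d_j=d$ tile an interval whose endpoints are within $O(e^{-cd})$ of $\bep-\xi_{d-1}$ and $\bep-\xi_d$. For these $j$ we have $\ep_{j+1}/\ep_{j-1}=1+O(e^{-cd})$, so \eqref{eq:step} holds as before. Each stage serves $d^2$ change-points. By \eqref{eq:K}, the number of change-points served by stages of latency $d$ is therefore asymptotic to
\[
T^*(d)\,e^{-1}\,\frac{\xi_{d-1}-\xi_d}{\xi_d}\sim\frac{T^*(d)}{2ed}.
\]
Consecutive terms have ratio tending to $e^I$. Summing over all latencies up to $d$ gives
\[
T_\tau(d)\geq(1-o(1))\frac{T^*(d)}{2e(1-e^{-I})d},
\]
which completes the proof of \eqref{eq:unk}.

Finally, by \eqref{eq:Tfixed}, $\log(\rho T^*(d)/d)$ equals $b_d(\bep)-\log(\kappa(0)\bep d/\rho)+o(1)$. This expression has derivative $I+O(d^{-1/2})$ in $d$, apart from the $o(1)$ term, and reaches $\log T$ at
\[
d=D(T)+\frac1I\log\frac{\log T}{I\rho}+o(1).
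\]
Taking $\rho$ equal to the right side of \eqref{eq:unk} gives the latency guarantee. If $d_\tau(T)\leq\lceil D(T)+P(T)-a\rceil$ held for all large $T$, the limit inferior in \eqref{eq:unk} would be at least $e^{Ia}$ times that value, which is impossible.
\end{proof}

\section{Example}\label{sec:ex}

The experiments in \cite{hv} use $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(1,1)$. Here $I=1/2$, $V=C=1$, $\mu_3=0$ and $\Lambda(\theta)=-\theta(1-\theta)/2$. For fixed levels, the lower and upper bounds of \cite{hv} grow as $\log T$ and $2r\log T$, where $r>1$ is the parameter of their CuSum threshold. Corollary~\ref{cor:fixed} gives
\[
d^*=\left\lceil2\log(\kappa(0)\bep T)+z\sqrt{8\log T}+2z^2+o(1)\right\rceil,
\]
and an unknown horizon adds $P(T)=2\log\log T+2.90\ldots$ inside the ceiling.

For $\dF=\dD=1/T$, Corollary~\ref{cor:poly} applies with $\theta=\sqrt2-1$ and $D_0=2(1+\sqrt2)^2\log T\approx11.7\log T$. The upper bound of \cite{hv} is asymptotic to $2(1+\sqrt{r+2})^2\log T$, which exceeds $14.9\log T$ for every $r>1$.

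\section{Conclusion}\label{sec:con}

We found the longest horizon compatible with a given latency up to a factor $1+o(1)$. For nonlattice observations, this gives the minimum latency up to rounding, as well as the exact cost of an unknown horizon. The constant $\kappa(\theta)$ comes from a convergent recursion, and we have no closed form for it. Our detectors are randomized, while the lower bounds cover all detectors. Rates for the $o(1)$ terms, a lattice version of Theorem~\ref{thm:unk}, and results of the same precision for unknown distributions remain open.

\appendices

\section{Proof of Lemma \ref{lem:G}}\label{app:G}

In the appendices, we write $s=1-\theta$ and
\begin{align*}
g_\theta(y)&=\min\{1,y\}-h_\theta(y)=\E_\omega\left(\min\{1,y\}+G(y;\omega)-1\right)^+,\\
\varrho(\theta)&=\exp\left(2\Lambda\left(\tfrac{1+\theta}2\right)-\Lambda(\theta)\right).
\end{align*}
Strict convexity and $\Lambda(1)=0$ give $\varrho(\theta)<1$.

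\begin{lemma}\label{lem:G}
For all $k\geq0$ and $y>0$,
\[
\E_\omega[G(y;\omega)-G_k(y;\omega)]\leq y^{s/2}\frac{\varrho(\theta)^{k+1}}{1-\varrho(\theta)}.
\]
The function $g_\theta$ is continuous, $0\leq g_\theta(y)\leq c\min\{1,y^{1+s/2}\}$, and $0<\kappa(\theta)<1$.
\end{lemma}

\begin{proof}
The map $x\mapsto\min\{1,x\}$ is subadditive and $1$-Lipschitz on $[0,\infty)$. Induction in \eqref{eq:G} therefore gives
\[
G(y;\omega)-G_k(y;\omega)\leq\sum_{j>k}\E_\infty\min\left\{1,ye^{S_j-\omega_1-\dots-\omega_j}\right\}.
\]
The first claim follows from $\min\{1,x\}\leq x^{s/2}$ and $\E_\infty e^{sZ_1/2}\,\E_\omega e^{-s\omega_1/2}=\varrho(\theta)$. It shows that $g_\theta$ is a locally uniform limit of continuous functions.

For $y\leq1/2$ we have $(y+G-1)^+\leq y\ind\{G>1/2\}\leq2yG$. The case $k=0$ then gives the bound on $g_\theta$. Hence $\Delta(\theta)<\infty$, and $\Delta(\theta)>0$ because $G\geq G_1>0$. Finally, for $\theta>0$,
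\[
1-\theta s\Delta(\theta)=\theta s\int_0^\infty h_\theta(y)y^{\theta-2}\,dy>0,
\]
since $h_\theta(y)\sim y$ as $y\to0$.
\end{proof}

\section{Proof of Lemma \ref{lem:llt}}\label{app:llt}

Let $m$ be Lebesgue measure in the nonlattice case. In the lattice case, let $m$ put mass $\eta$ on each point of $\eta\mathbb Z$. The next lemma is the local limit theorem of Gnedenko, Shepp and Stone with a varying tilt. We follow the classical proof \cite[Chapter 10]{breiman}.

\begin{lemma}\label{lem:llt}
Let $\theta_n\to\theta$ in $[0,1)$ and $\sigma_n^2=n\Lambda''(\theta_n)$. Let $x_n$ be such that $w_n=(x_n+n\Lambda'(\theta_n))/\sigma_n$ is bounded. In the lattice case, assume that $S_n-x_n\in\eta\mathbb Z$ almost surely. Then the measures
\[
m_n=\frac{\sigma_n}{\phi(w_n)}\,\Q_{\theta_n}(S_n-x_n\in\cdot\,)
\]
converge vaguely to $m$. Moreover, for all $n$, all $k\geq0$ and all $x$,
\begin{equation}\label{eq:conc}
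\Q_{\theta_n}(x\leq S_k\leq x+1)\leq\frac{c}{\sqrt{k+1}}.
\end{equation}
\end{lemma}

\begin{proof}
Since $|x|^3e^{-\theta_nx}\leq|x|^3+ce^{-x}$, the third absolute moments of $Z_1$ under $\Q_{\theta_n}$ are bounded. The variances are bounded away from zero, so the Berry--Esseen theorem gives \eqref{eq:conc}.

Let $\chi_n$ be the characteristic function of the centered variable $Z_1+\Lambda'(\theta_n)$ under $\Q_{\theta_n}$. The moment bounds give $\chi_n(u/\sigma_n)^n\to e^{-u^2/2}$, and $|\chi_n(u)|\leq e^{-cu^2}$ on a fixed neighborhood of $0$. The laws of $Z_1$ converge in total variation to its law under $\Q_\theta$, which has the same lattice type as under $\Pr_1$. Thus $|\chi_n|$ stays bounded away from $1$ on compact subsets of $\mathbb R\setminus\{0\}$, or of $[-\pi/\eta,\pi/\eta]\setminus\{0\}$ in the lattice case.

In the lattice case, Fourier inversion and dominated convergence now give $m_n(\{j\eta\})\to\eta$ for each $j$. In the nonlattice case, they give $\int f\,dm_n\to\int f\,dm$ for every continuous integrable $f$ with compactly supported Fourier transform. Apply this to $f_*(x)e^{iux}$, where $f_*(x)=(\sin^2x+\sin^2(\sqrt2x))/x^2>0$. By L\'evy's continuity theorem, $f_*m_n\to f_*m$ weakly, which implies vague convergence.
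\end{proof}

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

\begin{lemma}\label{lem:key}
Consider a sequence $(d,B,\ep)$ with $d\to\infty$, $B\to\infty$, $B\leq d^2$, $\limsup\ep<1$, and $d^{-1}\log(1/\ep)\to e_1(\theta)$ for some $\theta\in[0,1)$. Then
\[
\Gamma_{d,B}(\ep)\sim\gamma_d(\ep)=e^{-de_0(\theta)+o(d)}.
\]
Let $b_*$ be the least $b$ with $\Pr_1(S_d\leq b)\geq\ep$. There exist $\theta_d\to\theta$ in $[0,1)$ for which $w_d=(b_*+d\Lambda'(\theta_d))/\sqrt{d\Lambda''(\theta_d)}$ is bounded. For any such choice, put
\[
\ell=\frac{\phi(w_d)}{\sqrt{d\Lambda''(\theta_d)}}\,e^{d\Lambda(\theta_d)-(1-\theta_d)b_*}.
\]
In the nonlattice case, $\gamma_d(\ep)\sim\kappa(\theta)\beta_d(\ep)\sim\kappa(\theta)\ell/(1-\theta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the tilt.} For $\theta'\in(0,1)$, Cram\'er's theorem gives $\Pr_1(S_d\leq-d\Lambda'(\theta'))=e^{-de_1(\theta')+o(d)}$. Chebyshev's inequality gives $b_*\leq dI+O(\sqrt d)$. Since $e_1$ is strictly increasing, $b_*/d\to-\Lambda'(\theta)$. The solution of $-d\Lambda'(\theta_d)=\min\{b_*,dI\}$ is thus a valid choice of $\theta_d$. For any valid choice, $\ell=e^{-de_0(\theta)+o(d)}$.

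Write $s_d=1-\theta_d$. On the first $n$ observations,
\begin{equation}\label{eq:tilt}
\frac{d\Pr_\infty}{d\Q_{\theta_d}}=e^{n\Lambda(\theta_d)-s_dS_n}.
\end{equation}
In Steps 2--4 we take $b=b_*+t_d$ with an arbitrary convergent sequence $t_d\to t$. The limits obtained there consequently hold locally uniformly in $t$.

\emph{Step 2: one window.} Fix $k\geq0$. Let $H(y;\omega_1,\dots,\omega_k)$ be measurable and continuous in $y$, with $0\leq H\leq c\min\{1,y^{1+s/2}\}$. We claim that
\begin{equation}\label{eq:one}
\ell^{-1}\E_\infty H(Y_1;Z_1,\dots,Z_k)\to\int\E_\omega H(e^{x-t};\omega)\,e^{-sx}\,m(dx).
\end{equation}
Use \eqref{eq:tilt}, condition on $Z_1,\dots,Z_k$, and apply Lemma~\ref{lem:llt} to the other $d-k$ terms. In the variable $x=S_d-b_*$, the integrand is $H(e^{x-t_d};\omega)e^{-s_dx}$. It converges locally uniformly in $x$, and is at most $c'e^{-c|x|}$ uniformly in $\omega$. By \eqref{eq:conc}, the tails are negligible and the normalized conditional expectations are uniformly bounded. Since the law of $(Z_1,\dots,Z_k)$ under $\Q_{\theta_d}$ converges in total variation, \eqref{eq:one} follows.

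\emph{Step 3: two windows.} By \eqref{eq:tilt} and \eqref{eq:conc}, for all $n\geq0$ and all $x$,
\begin{equation}\label{eq:soft}
\E_\infty\min\left\{1,e^{3(S_n-x)/2}\right\}\leq\frac{c\,e^{n\Lambda(\theta_d)-s_dx}}{\sqrt{n+1}}.
\end{equation}
For $1\leq j\leq d$, write $Y_iY_{i+j}=e^{2(S'-b)+S''}$. Here $S'$ sums the $d-j$ terms common to the two windows, and $S''$ sums the other $2j$ terms. Condition on $S''$ and apply \eqref{eq:soft} with $x=b-S''/2$. We have $\E_\infty e^{s_dS''/2}=e^{2j\Lambda((1+\theta_d)/2)}$ and $(j+1)(d-j+1)\geq d$. Hence
\[
\E_\infty\min\{1,Y_iY_{i+j}\}^{3/4}\leq c\,\ell\sqrt{j+1}\,\varrho(\theta_d)^j.
\]
For $j>d$ the windows are disjoint, and the bound for $j=d$ applies. Define
\[
A_{i,k}=\sum_{j=k+1}^{B-i}\E_\infty\left[\min\{1,Y_{i+j}\}\mid X_1,\dots,X_{i+d-1}\right],
\]
and fix $\bar\varrho\in(\varrho(\theta),1)$. Note that $\min\{1,x\}^{3/4}\min\{1,y\}\leq\min\{1,xy\}^{3/4}$. Since $B\leq d^2$, we obtain for each fixed $k$, uniformly in $i$,
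\begin{equation}\label{eq:two}
\E_\infty\left[\min\{1,Y_i\}^{3/4}A_{i,k}\right]\leq\ell\left(c\bar\varrho^{\,k}+o(1)\right),
\end{equation}
with $c$ independent of $k$.

\emph{Step 4: the value of a block.} Put $L_i=(\min\{1,Y_i\}+\hat G_i-1)^+$. Then $U_i-\hat G_i=\min\{1,Y_i\}-L_i$ and $\E_\infty\hat G_i=\E_\infty U_{i+1}$. Telescoping gives
\begin{equation}\label{eq:tele}
\frac1B\E_\infty U_1=\E_\infty\min\{1,Y_1\}-\frac1B\sum_{i=1}^B\E_\infty L_i.
\end{equation}

Let $k\leq\min\{d,B-i\}$. We have $Y_{i+1}=Y_ie^{Z_{i+d}-Z_i}$, and $Z_i,\dots,Z_{i+k-1}$ are known at time $i+d-1$. If the costs $Y_{i+j}$ with $j>k$ are set to zero, \eqref{eq:bellman} therefore reduces to \eqref{eq:G}. Restoring these costs and arguing as in Lemma~\ref{lem:G},
\begin{equation}\label{eq:trunc}
0\leq\hat G_i-G_k(Y_i;Z_i,\dots,Z_{i+k-1})\leq A_{i,k}.
\end{equation}

For $a\in(0,1/2]$, put
\[
H_{k,a}(y;\omega)=\min\{1,y/a\}\left(\min\{1,y\}+G_k(y;\omega)-1\right)^+.
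\]
This function is at most $\min\{1,y^2/a\}$, so \eqref{eq:one} applies to it. On $\{Y_i<a\}$ we have $L_i\leq2Y_i\hat G_i\leq2a^{1/4}Y_i^{3/4}A_{i,0}$. Also, $\min\{1,y/a\}\leq a^{-3/4}\min\{1,y\}^{3/4}$. Together with \eqref{eq:trunc}, these bounds give
\begin{align*}
0&\leq L_i-H_{k,a}(Y_i;Z_i,\dots,Z_{i+k-1})\\
&\leq\min\{1,Y_i\}^{3/4}\left(2a^{1/4}A_{i,0}+a^{-3/4}A_{i,k}\right).
\end{align*}
By \eqref{eq:two}, the right side has mean at most $\ell(ca^{1/4}+ca^{-3/4}\bar\varrho^{\,k}+o(1))$.

The case $k=0$, $a=1/2$ shows that $\E_\infty L_i=O(\ell)$ for every $i\leq B$. The last $k$ indices thus contribute $o(\ell)$ to the average in \eqref{eq:tele}. For the other indices, use stationarity and \eqref{eq:one}. Let $d\to\infty$, then $k\to\infty$, and then $a\to0$. By monotone convergence,
\begin{equation}\label{eq:loss}
\frac1{B\ell}\sum_{i=1}^B\E_\infty L_i\to\int g_\theta(e^{x-t})\,e^{-sx}\,m(dx).
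\end{equation}
By Lemma~\ref{lem:G} and \eqref{eq:one} with $k=0$, the quantity $\ell^{-1}\E_\infty g_\theta(Y_1)$ has the same limit.

\emph{Step 5: the supremum over $b$.} The number $\ell^{-1}e^{-b_*}(\ep-\Pr_1(S_d<b_*))$ lies between $0$ and $\ell^{-1}\Pr_\infty(S_d=b_*)$, and the latter tends to $m(\{0\})$. It suffices to treat a subsequence on which the former converges, say to $\alpha\geq0$. In the nonlattice case, $\alpha=0$.

With $b=b_*+t$, define
\begin{align*}
\psi_d^0(t)&=\ell^{-1}\left(\E_\infty\min\{1,Y_1\}-\ep e^{-b}\right),\\
\psi_d^1(t)&=\ell^{-1}\left(\E_\infty h_\theta(Y_1)-\ep e^{-b}\right),\\
\psi_d^2(t)&=\ell^{-1}\left(B^{-1}\E_\infty U_1-\ep e^{-b}\right).
\end{align*}
Their suprema are $\beta_d(\ep)/\ell$, $\gamma_d(\ep)/\ell$ and $\Gamma_{d,B}(\ep)/\ell$, respectively. Both $\psi_d^1$ and $\psi_d^2$ are at most $\psi_d^0$.

We have $e^{-b}\Pr_1(S_d<b_*)=\E_\infty[Y_1\ind\{S_d<b_*\}]$. The difference $\min\{1,Y_1\}-Y_1\ind\{S_d<b_*\}$ is bounded, and vanishes when $S_d-b_*<\min\{0,t\}$. Lemma~\ref{lem:llt} and \eqref{eq:tilt} therefore give, locally uniformly in $t$,
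\[
\psi_d^0(t)\to\psi^0(t):=e^{-t}\left(\int\left[\min\{1,e^{t-x}\}-\ind\{x<0\}\right]e^{\theta x}\,m(dx)-\alpha\right).
\]
By \eqref{eq:tele} and \eqref{eq:loss}, both $\psi_d^1$ and $\psi_d^2$ converge locally uniformly to
\begin{align*}
\psi(t)&:=\psi^0(t)-\int g_\theta(e^{x-t})\,e^{-sx}\,m(dx)\\
&=e^{-t}\left(\int\left[e^{t-x}h_\theta(e^{x-t})-\ind\{x<0\}\right]e^{\theta x}\,m(dx)-\alpha\right).
\end{align*}

By Lemma~\ref{lem:G}, $e^{-u}h_\theta(e^u)$ lies between $0$ and $\min\{1,e^{-u}\}$, and equals $1-O(e^{su/2})$ as $u\to-\infty$. If $\theta=0$, it follows that $e^t\psi(t)=t+O(1)$. If $\theta>0$, then $e^t\psi(t)$ is a function between $ce^{\theta t}$ and $c'e^{\theta t}$, minus a positive constant. The same holds for $\psi^0$. Both functions therefore tend to $-\infty$ as $t\to-\infty$, are positive for large $t$, and tend to $0$ as $t\to\infty$.

Let $M>0$ be the maximum of $\psi$, attained at $t^*$. Choose $t_-<t^*<t_+$ with $\psi^0(t_\pm)<M/2$. Since $\psi^0(t^*)\geq M$ and $\psi_d^0$ is concave in $e^{-t}$, we have $\psi_d^0\leq M/2$ outside $[t_-,t_+]$ for large $d$. All three suprema may thus be restricted to this interval, on which convergence is uniform. Hence
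\[
\Gamma_{d,B}(\ep)\sim\gamma_d(\ep)\sim\ell M,\qquad\beta_d(\ep)\sim\ell\max\psi^0.
\]

In the nonlattice case, direct integration gives
\[
\psi^0(t)=\begin{cases}e^{-t}(1+t),&\theta=0,\\ \theta^{-1}\left(e^{-st}/s-e^{-t}\right),&\theta>0,\end{cases}
\]
whose maximum is $\psi^0(0)=1/s$. By \eqref{eq:kappa},
\[
\psi(t)=\psi^0(t)-\Delta(\theta)e^{-st}=\kappa(\theta)\,\psi^0(t+\log\kappa(\theta)).
\]
Thus $M=\kappa(\theta)/s$, which completes the proof.
\end{proof}

\end{document}
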